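# How many eigenfunctions can distributed Gaussian regression afford? Sharp thresholds for the spline kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network holding $M$ measurements of a Gaussian process can compute by average consensus an estimator $\widehat f_A$ built on the first $E$ Karhunen–Loève (KL) eigenfunctions. Pillonetto, Schenato and Varagnolo bound its error on a high-probability event when $E\log E\lesssim M$, and recommend taking $E$ as large as communication allows. For their benchmark, the first-order spline kernel, we determine which values of $E$ keep $\widehat f_A$ within a constant factor of optimal at every noise level. For the unconditional mean square error the threshold is $E/M=1-8/(3\pi)$, beyond which the low-noise error is at least exponential in $M$. With high probability, optimality persists up to $E/M=4/\pi-1$. It is then lost by a power of $M$, and it returns only when $E$ exceeds $M^{9/8+o(1)}$.

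## I. Introduction

When a sensor network estimates a field by consensus, the number $E$ of basis functions determines the length of the messages. It is natural to regard $E$ as a resource, so that increasing it costs communication and buys accuracy. However, the discarded part of the field is still present in the measurements, and an estimator that ignores it will fit it with the retained functions. If the sensors are accurate and irregularly placed, this effect can dominate the error.

### A. State-of-the-art

The estimator $\widehat f_A$ and its cheaper variant $\widehat f_B$ were proposed in [2] and analyzed a priori in [1]. The bound in [1, Theorem 4] is conditional on the empirical Gram matrix having no small eigenvalue, and it requires $E\log E\lesssim M$. The same requirement appears in the theory of least squares with independent samples [3], [4]. The logarithm can be removed by changing the sampling scheme [5] or the estimator [6]. Unconditional bounds for plain least squares with $E$ proportional to $M$ hold under a uniform small-ball assumption [7], which trigonometric systems violate.

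For features with independent entries, the low-noise error has a single peak at $E=M$ [8]. Fourier features at random locations behave differently. Simulations in [9] suggest a power law for the small eigenvalues of their Gram matrix, with a change of behavior near $E/M=0.35$. For $E=M$, the trace of the inverse Gram matrix has infinite mean [10]. These works do not determine the range of $E$ in which the estimation error is optimal.

### B. Contribution

We study the following question: *for which numbers of eigenfunctions is $\widehat f_A$ nearly optimal whatever the noise variance, and does the answer change if an unlikely set of input locations is discarded?*

We answer it for the spline kernel with uniform input locations, the main example in [1]. No logarithmic oversampling is needed. Discarding an unlikely event moves the threshold from $E/M\approx0.151$ to $E/M\approx0.273$. Moreover, the peak at $E=M$ is replaced by a long interval of poor performance, which ends at $E=M^{9/8+o(1)}$. Each threshold is proved in both directions.

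Several tools come from earlier work. Logarithmic potentials were used to study polynomials that are small on a discrete set by Rakhmanov [11]; see [12] for a recent application to Vandermonde matrices. We also use harmonic majorants as in the theory of conjugate functions [13], a localization in the spirit of [14], and divided differences on clusters of points as in [15].

### C. Paper outline

Section II describes the model and the estimators. Section III states and discusses the thresholds, and Section IV concludes. The proofs are in the Appendix.

## II. Bayesian estimation

### A. The measurements model

The agents collect
$$y_m=f(x_m)+\nu_m,\qquad m=1,\dots,M.$$
The $x_m$ are uniform on $[0,1]$, the $\nu_m$ are $\mathcal N(0,\sigma^2)$, and $f$ is a zero-mean Gaussian process with covariance $K(x,x')=\min(x,x')$. All are mutually independent. The minimum variance estimator is denoted by $\widehat f_{\rm MAP}$.

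We write $\|\cdot\|$ for the norm of $L^2[0,1]$, $|\cdot|$ for the Euclidean norm, and $h(\mathbf x)$ for the vector $(h(x_m))_m$. The reproducing kernel Hilbert space of $K$ is $\mathcal H=\{h:h(0)=0,\ h'\in L^2\}$, with $\|h\|_{\mathcal H}=\|h'\|$.

### B. KL expansion and the $E$-dimensional estimators

With $\omega_e=(e-\frac12)\pi$, the eigenfunctions and eigenvalues of $K$ are
$$\phi_e(x)=\sqrt2\sin(\omega_ex),\qquad \lambda_e=\omega_e^{-2}.$$
Let $\mathcal S={\rm span}\{\phi_1,\dots,\phi_E\}$. Splitting the expansions after $E$ terms gives $f=f_a+f_b$ and $K=K_a+K_b$.

Set $G_{me}=\phi_e(x_m)$ and $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_E)$. The coefficients of $\widehat f_A$ are $H_A\mathbf y$, where
$$H_A=(G^TG+\sigma^2\Lambda^{-1})^{-1}G^T.$$
Equivalently,
$$\widehat f_A=T_\sigma\mathbf y:=\arg\min_{p\in\mathcal S}\ |p(\mathbf x)-\mathbf y|^2+\sigma^2\|p\|_{\mathcal H}^2 .$$
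The estimator $\widehat f_B$ replaces $G^TG$ with $MI$.

Since $\phi_e/\phi_1$ is a polynomial of degree $e-1$ in $\cos\pi x$, the matrix $G$ has full rank almost surely. Hence $T_0=\lim_{\sigma\to0}T_\sigma$ is least squares if $E\le M$, and interpolation with minimal $\mathcal H$-norm if $E\ge M$.

## III. Statistical analysis of $\widehat f_A$

### A. Performance indexes and lower bound

As in [1], let
$${\rm Err}_A=\mathbb E\big[\|f-\widehat f_A\|^2\mid\mathbf x\big],\qquad {\rm MSE}_A=\mathbb E[{\rm Err}_A],$$
and likewise for the other estimators. Put $\tau_E=\sum_{e>E}\lambda_e\asymp1/E$. Every estimator with values in a fixed $E$-dimensional space has error at least $\max({\rm Err}_{\rm MAP},\tau_E)$, by the optimality of $\widehat f_{\rm MAP}$ and [1, Theorem 2]. This motivates the following index.

**Definition 1.** The *penalty* of $\widehat f_A$ at the input locations $\mathbf x$ is
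$$R=\sup_{\sigma>0}\frac{{\rm Err}_A}{{\rm Err}_{\rm MAP}+\tau_E}.$$

Thus $R\ge1/2$, and at every noise level $\widehat f_A$ is within a factor $2R$ of the best such estimator. The first two thresholds are values of the function
$$B(q)=\frac4\pi\int_0^1\frac{x^q}{1+x^2}\,dx=\frac2\pi\int_0^\infty\frac{e^{-qs}}{\cosh s}\,ds,$$
which decreases continuously from $1$ to $0$ on $[0,\infty)$. In particular,
$$B(4)=1-\frac8{3\pi},\qquad B(2)=\frac4\pi-1,\qquad B(1)=\frac{2\log2}\pi .$$
"With high probability" means with probability tending to one as $M\to\infty$.

### B. The unconditional error

**Theorem 2.**

(a) If $\beta<1-\frac8{3\pi}$, there is $C$ such that, for all large $M$ and all $E\le\beta M$,
$$\mathbb E[R]\le C,\qquad {\rm MSE}_A\le{\rm MSE}_{\rm MAP}+C\tau_E\quad\text{for every }\sigma>0 .$$

(b) If $\beta>1-\frac8{3\pi}$, there is $c>0$ such that, for all large $M$ and all $E\ge\beta M$,
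$$\liminf_{\sigma\to0}{\rm MSE}_A\ge e^{cM}.$$

### C. The error with high probability

The next result conditions on an event, as in [1, Definition 3].

**Theorem 3.**

(a) If $\beta<\frac4\pi-1$, there is $C$ with the following property. For all large $M$ and all $E\le\beta M$, there is an event $\mathcal E$ determined by $\mathbf x$ such that
$$\mathbb P[\mathcal E]\ge1-CM^{-1/2},\qquad \mathbb E[R\mid\mathcal E]\le C.$$

(b) If $E/M\to B(q)$ with $0<q\le2$, then
$$\frac{\log R}{\log M}\to\frac2q-1\quad\text{in probability}.$$

For fixed $M$ and $E\to\infty$, the estimator $\widehat f_A$ converges to $\widehat f_{\rm MAP}$. The last theorem shows how large $E$ must be for this to take effect uniformly in the noise.

**Theorem 4.** Let $\beta>\frac4\pi-1$ and $\varepsilon_0>0$.

(a) There is $c>0$ such that, if $\beta M\le E\le M^{9/8-\varepsilon_0}$, then $R\ge M^c$ with high probability.

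(b) If $E\ge M^{9/8+\varepsilon_0}$, then $\sup_{\sigma>0}{\rm Err}_A/{\rm Err}_{\rm MAP}\to1$ in probability.

### D. Discussion

Away from the thresholds, the results can be summarized as follows.

| Number of eigenfunctions | Unconditional error | Error with high probability |
|---|---|---|
| $E<B(4)M$ | nearly optimal | nearly optimal |
| $B(4)M<E<B(2)M$ | at least $e^{cM}$ at low noise | nearly optimal |
| $B(2)M<E<M^{9/8}$ | at least $e^{cM}$ at low noise | polynomial penalty |
| $E>M^{9/8}$ | unbounded as $\sigma\to0$ | asymptotically optimal |

Each threshold comes from a different configuration of agents. The value $B(2)$ comes from sparsely populated intervals of length of order $\log M/M$. The value $B(4)$ comes from a sparsely populated interval at an endpoint. The eigenfunctions are symmetric there, so an interval of half the length has the same effect. The exponent $9/8$ comes from three agents within distance about $M^{-3/2}$ of each other. Interpolating their measurements displaces the estimate by about $M^{9/4}/E^2$ over a length $1/M$.

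**Remark 5.** In [1], $\widehat f_A$ is regarded as preferable to $\widehat f_B$ whenever it can be computed. This fails at low noise. With $w_e=M\lambda_e/(M\lambda_e+\sigma^2)$, the $e$-th coefficient of $\widehat f_B$ has mean square error at most
$$(1-w_e)^2\lambda_e+w_e^2(\sigma^2+1)/M\le\lambda_e+1/M.$$
Hence ${\rm MSE}_B\le\frac12+E/M$ for every $\sigma$, in contrast with Theorem 2(b). If $E/M$ tends to a limit in $(B(1),1)$, then (11) below shows that the low-noise error of $\widehat f_A$ even diverges in probability.

**Remark 6.** The deterioration on typical input locations requires small noise. For $E\ge cM$, take $M'=M$ in (2) below. Since $\sigma^2{\rm tr}(H_AH_A^T)\le{\rm Err}_{\rm MAP}$, with high probability
$${\rm Err}_A\le\Big(1+\frac{C\log M}{M\sigma^2}\Big){\rm Err}_{\rm MAP}+\tau_E .$$
There is therefore no conflict with the fixed-noise consistency results of [1].

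## IV. Conclusions

For the first-order spline kernel, a network can use a number of eigenfunctions proportional to its size and remain nearly optimal at every noise level. The admissible proportion depends on whether rare input locations are counted. Beyond it, additional eigenfunctions can increase the error by orders of magnitude. We have not determined whether the penalty is bounded exactly at the thresholds, nor treated other kernels or multidimensional domains.

## Appendix

### A. Preliminary results

The constants $c,C>0$ may depend on the parameters fixed in each argument, but not on $M$, $E$ or $\sigma$. The *gaps* are the $M+1$ intervals into which the input locations divide $[0,1]$. We set ${\rm sinc}\,u=\sin(\pi u)/(\pi u)$ and
$$(\mathcal F\varphi)(x)=\sum_{i\in\mathbb Z}(-1)^i\big[\varphi(x+2i)-\varphi(-x+2i)\big].$$
By Poisson summation, $\mathcal F\varphi\in\mathcal S$ if $\varphi$ is real, is $O(x^{-2})$, and has spectrum in $[-\pi E,\pi E]$.

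Define the aliasing error and the noiseless error by
$${\rm Al}=\sup_{\sigma>0}\mathbb E\big[\|T_\sigma f_b(\mathbf x)\|^2\mid\mathbf x\big],\qquad {\rm Err}_0=\lim_{\sigma\to0}{\rm Err}_A .$$

**Lemma 7.** For every $\sigma>0$ and every nonzero $h\in\mathcal H$,
$${\rm Err}_A\le{\rm Err}_{\rm MAP}+\tau_E+{\rm Al},\qquad {\rm Err}_0\ge\frac{\|h-T_0h(\mathbf x)\|^2}{\|h\|_{\mathcal H}^2}.\tag{1}$$
Divide $[0,1]$ into $M'$ equal cells, and let $n_m$ count the locations in the cell of $x_m$. The covariance matrix $\mathbf K_b$ of $f_b(\mathbf x)$ satisfies
$$\mathbf K_b\preceq2\big(M'\lambda_{E+1}+1/M'\big)\,{\rm diag}(n_m).\tag{2}$$

*Proof.* Given $\mathbf x$, the error $f-\widehat f_A$ is the sum of the independent terms $f_a-T_\sigma(f_a(\mathbf x)+\boldsymbol\nu)$ and $f_b-T_\sigma f_b(\mathbf x)$. The first equals $f-\mathbb E[f\mid\mathbf x,\mathbf y,f_b]$, so its mean square is at most ${\rm Err}_{\rm MAP}$. The two parts of the second are orthogonal in $L^2$. This proves the first inequality. The second holds because ${\rm Err}_0$ is the squared Hilbert–Schmidt norm of $h\mapsto h-T_0h(\mathbf x)$ from $\mathcal H$ to $L^2$.

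On each cell, $\max h^2\le2M'\int h^2+(2/M')\int h'^2$. If $h\perp\mathcal S$, then $\|h\|^2\le\lambda_{E+1}\|h\|_{\mathcal H}^2$, and therefore
$$\sum_m h(x_m)^2/n_m\le2(M'\lambda_{E+1}+1/M')\|h\|_{\mathcal H}^2.$$
Taking adjoints gives (2). ∎

Given $\mathbf x$, the estimator $\widehat f_{\rm MAP}$ takes values in an $M$-dimensional space, so ${\rm Err}_{\rm MAP}\ge\tau_M\ge c/M$. Its noiseless error is at most half the sum of the squared gap lengths, which has mean $1/(M+2)$. Hence, for $E\ge cM$ and any $\varepsilon>0$,
$$R\ge M^{1-\varepsilon}\,{\rm Err}_0\quad\text{with high probability}.\tag{3}$$

The next three lemmas concern the unit circle, with arc length normalized to one. The mean of a function $g$ on the circle is $\bar g$. We call $g$ *admissible* if $g=\Re\Phi$, where $\Phi$ is analytic near the closed disk and satisfies $\Re\Phi\ge0$ and $|\Im\Phi|\le\pi/2$ on it.

**Lemma 8.** If $g$ is admissible and $q>0$, the mean of $e^{-qg}$ is at most $e^{-qB(q)\bar g}$.

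*Proof.* Let $v(s+iy)$ be the bounded harmonic function on $|y|<\pi/2$ that equals $qe^{-q|s|}$ on both edges. It is the convolution of these boundary values with
$$P_y(s)=\frac{\cos y\,\cosh s}{\pi(\sinh^2s+\cos^2y)} .$$
The integral $\int_{-r}^rP_y=\frac2\pi\arctan(\sinh r/\cos y)$ increases with $|y|$. Therefore $v(iy)\ge v(0)=qB(q)$.

The function $H(s+iy)=\int_s^\infty v(r+iy)\,dr$ is bounded and harmonic. It equals $e^{-qs}$ on the boundary of the half-strip $s>0$, and $v\ge qB(q)H$ on that boundary. Since $e^{-qs}$ is subharmonic, the maximum principle gives
$$e^{-qs}\le H,\qquad -\partial_sH=v\ge qB(q)H$$
throughout the half-strip. Thus $H\le e^{-qB(q)s}$. The mean of $e^{-qg}$ is at most the mean of $H\circ\Phi$, which is $H(\Phi(0))$, and $\Re\Phi(0)=\bar g$. ∎

For a finite subset $X$ of the circle, let $A_n(X)$ be the supremum of $\max_{|z|=1}|P(z)|$ over the polynomials of degree less than $n$ with $|P|\le1$ on $X$.

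For $\frac12\le r<1$, let $\mathcal G_r$ consist of the functions $g=g_0-\min g_0$, where
$$g_0(w)=\int\log|w-rz|\,d(\alpha-\alpha')(z)$$
and $\alpha,\alpha'$ are probability measures on the circle. This family is bounded and uniformly Lipschitz.

Its members are admissible. Indeed, for $z\ne z'$ the map $\zeta\mapsto(1-\bar z\zeta)/(1-\bar z'\zeta)$ sends the disk onto a half-plane with $0$ on its boundary. Its argument therefore oscillates by at most $\pi$, and averaging over $z,z'$ preserves this bound.

**Lemma 9.** If $X$ consists of $N\ge n$ points at mutual distance at least $\delta/n$, then
$$\log A_n(X)\le\max_{g\in\mathcal G_r}\Big[n\bar g-\sum_Xg\Big]+\frac{C(1-r)n}\delta+\log N+C_r,$$
where $C$ is absolute.

*Proof.* For a positive measure $\xi$ of mass $N-n$ on the circle, put
$$u_\xi(z)=\sum_{w\in X}\log|w-rz|-\int\log|w-rz|\,d\xi(w).$$
Its oscillation on the circle is $\max_{\alpha,\alpha'}[\int g_0\,d\xi-\sum_Xg_0]$. By the minimax theorem and $\bar g_0=0$,
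$$\min_\xi{\rm osc}\,u_\xi=\max_{\alpha,\alpha'}\Big[(N-n)\min g_0-\sum_Xg_0\Big]=\max_{\mathcal G_r}\Big[n\bar g-\sum_Xg\Big].$$
Replace a minimizer by $N-n$ unit atoms, changing its distribution function by at most one. This changes $u_\xi$ by at most $C_r$.

Let $Q$ and $\Omega$ be the monic polynomials whose zeros are these atoms and $X$, respectively. Then $u_\xi(z)=\log|\Omega(rz)/Q(rz)|$. Lagrange interpolation of $PQ$ gives
$$P(rz)=\frac{\Omega(rz)}{Q(rz)}\sum_{w\in X}\frac{P(w)Q(w)}{\Omega'(w)(rz-w)} .$$
For $w,w'$ on the circle, $|rw-w'|^2=(1-r)^2+r|w-w'|^2$. Hence $|Q(w)|\le r^{-N/2}|Q(rw)|$. A chord is at least four times the normalized distance, so for $w\in X$ the separation also gives
$$\frac{|\Omega(rw)|}{|\Omega'(w)|}\le\prod_{l\ge1}\Big(1+\frac{(1-r)^2n^2}{16\delta^2l^2}\Big)\le e^{\pi(1-r)n/(4\delta)} .$$
Finally use $|rz-w|\ge1-r$, $N\le n/\delta$ and $\max_{|z|=1}|P(z)|\le r^{-n}\max_{|z|=1}|P(rz)|$. ∎

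**Lemma 10.** Fix $j\in\{1,2\}$, $q>0$, $0<\beta<B(jq)$ and $\varepsilon>0$. Let $X$ consist of $m=\lceil n/(j\beta)\rceil$ independent uniform points, together with their conjugates if $j=2$. For all large $n$ and all $t\ge0$,
$$\mathbb P[A_n(X)\ge e^t]\le e^{-qt+\varepsilon n}.$$

*Proof.* Examine the draws in order. Keep a draw, with its conjugate if $j=2$, when the kept set remains $\delta/n$-separated. Given the past, a draw is discarded with probability at most $C\delta$. The kept set $X'$ satisfies $A_n(X)\le A_n(X')$.

*Large $t$.* If $|X'|\ge n$, interpolation at $n$ kept points gives
$$A_n(X')\le n2^{n-1}\prod_{l=1}^{n-1}\frac n{2l\delta}<(C_0/\delta)^n.$$
Moreover, $\mathbb P[|X'|<n]\le2^m(C\delta)^{m-n/j}$ for small $\delta$. When $t/n$ is large, choose $\delta=C_0e^{-t/n}$ to obtain
$$\mathbb P[A_n(X)\ge e^t]\le C^ne^{-t(1/\beta-1)/j}.$$
Chebyshev's integral inequality gives $B(s)\le1/(1+s)$, so $(1/\beta-1)/j>q$. The claim follows for $t\ge C_1n$, with $C_1$ large.

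*The remaining range.* We may assume $\varepsilon n/q\le t\le C_1n$. Put
$$\vartheta=B(jq)/\beta-1,\qquad s_1=C_1/\vartheta,\qquad Y(g)=n\bar g-\sum_{X'}g.$$
Let $g$ be admissible with $\bar g\le s_1$. Condition successively on the draws and apply Lemma 8, using Cauchy–Schwarz if $j=2$. For a small fixed $\delta$,
$$\mathbb E\,e^{qY(g)}\le e^{qn\bar g}\big(e^{-jqB(jq)\bar g}+C\delta\big)^m\le e^{-q\vartheta n\bar g+\varepsilon n/4}.\tag{4}$$
Next fix $r$ so close to one that the remainder in Lemma 9 is at most $\varepsilon n/(4q)$ for large $n$.

Suppose $A_n(X)\ge e^t$. If $|X'|\ge n$, some $g\in\mathcal G_r$ has $Y(g)\ge t-\varepsilon n/(4q)\ge0$. If its mean exceeds $s_1$, scale it down to mean $s_1$. If $|X'|<n$, take $g\equiv s_1$. In every case
$$Y(g)+\vartheta n\bar g\ge t-\varepsilon n/(4q),$$
where $g$ belongs to a fixed totally bounded family of admissible functions with mean at most $s_1$.

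The left side is $Cn$-Lipschitz in the uniform norm. At a further cost $\varepsilon n/(4q)$, we may therefore restrict $g$ to a finite subfamily independent of $n$. Markov's inequality and (4) bound the probability by $Ce^{-qt+3\varepsilon n/4}$. ∎

We now localize this estimate. Write $u_m=Mx_m$, and associate to $p\in\mathcal S$ the function $F(u)=p(u/M)$ on $\mathbb R$. Its modulus is invariant under reflection about $0$ and about $M$. Call $u_*\in[0,M]$ a *peak* of $F$ if
$$|F(u)|\le|F(u_*)|(1+|u-u_*|)\quad\text{for all }u\in\mathbb R.$$
For $k=1,\dots,M$, let $Z_k$ be the smallest number such that
$$|F(u_*)|\le Z_k\max_m\frac{|F(u_m)|}{1+|u_m-u_*|}$$
for every such $F$ and every peak $u_*\in[k-1,k]$. Set $d_k=\min(k-1,M-k)$.

**Lemma 11.** Fix $\beta,q>0$, and let $E\le\beta M$ with $M$ large.

(a) If $\beta<B(2q)$, then $\mathbb P[Z_k>e^t]\le Ce^{-qt}$ for all $k$ and all $t\ge0$.

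(b) If $\beta<B(q)$, there is a constant $L$ such that the same bound holds for $0\le t\le d_k/L$.

*Proof.* Choose $q'>q$ and $\eta>0$ such that the hypothesis still holds for $q'$ and $\beta'=(\beta+2\eta)/(1-\eta)$. Let $L=\max(3/\eta,2q/\eta^2)$ and $\ell=Lt$. We may assume that $t$ is large.

If $Z_k>e^t$, some $F$ has a peak $u_*\in[k-1,k]$ with
$$F(u_*)=1,\qquad |F(u_m)|\le e^{-t}(1+|u_m-u_*|).$$
The last inequality also holds at the reflections of the $u_m$. There are three cases, and only the first is needed for (b).

1. If $d_k\ge\ell$, take $I=[k-1-\ell,k+\ell]$ and $j=1$.
2. If $d_k<\ell$ and $2\ell+1\le M$, take $j=2$. Let $I$ have radius $2\ell+1$ and be centered at the nearest endpoint of $[0,M]$.
3. Otherwise $M<2\ell+1$.

In the first two cases set $w(u)={\rm sinc}^D(\eta(u-u_*)/D)$ with $D=\lceil2t\rceil$. For $|u-u_*|\ge\ell$, we have $|w(u)|\le e^{-2t}(\ell/|u-u_*|)^3$. Hence the $|I|$-periodization of $Fw$ differs from $Fw$ on $I$ by at most $C\ell e^{-2t}\le e^{-t}$.

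The spectrum of $Fw$ lies in $[-\pi(\beta+\eta),\pi(\beta+\eta)]$. The periodization therefore has at most $n=\lfloor(\beta+\eta)|I|\rfloor+1$ consecutive harmonics. Identify $I$ with the circle, and let $X$ consist of the locations in $I$, together with their reflections if $j=2$. Then
$$A_n(X)\ge e^t/(2|I|+4).$$

The number of locations in $I\cap[0,M]$ is binomial with mean $|I|/j$. Except with probability $e^{-\eta^2|I|/4}\le e^{-qt}$, it is at least $(1-\eta)|I|/j\ge\lceil n/(j\beta')\rceil$. Given their number, these locations are independent and uniform. Lemma 10 yields
$$\mathbb P[Z_k>e^t]\le e^{-qt}+(2|I|+4)^{q'}e^{-q't+\varepsilon n}.$$
Since $n$ and $|I|$ are at most $CLt$, a small enough $\varepsilon$ gives the claim.

In the third case, $|F(u)|=|P(e^{i\pi u/M})|$ with $\deg P<n:=\lfloor2\beta M\rfloor$. The locations and their reflections then satisfy $A_n(X)\ge e^t/(1+M)$. Here $n,M\le CLt$, so Lemma 10 with $j=2$ applies in the same way. ∎

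### B. Proof of the upper bounds in Theorems 2 and 3

If $E\ge M/20$, let $M'=M$. Otherwise let $M'=\max(10E,M_0)$, with $M_0$ a large constant, so that $E/M'\le0.1<B(4)$. In both cases $M'\asymp E$.

Form $\Gamma=\lfloor M/M'\rfloor$ disjoint groups of $M'$ agents, and apply the definitions preceding Lemma 11 to each group, with $M'$ in place of $M$. From now on $Z_k$ denotes the $\lceil\Gamma/2\rceil$-th smallest of the $\Gamma$ resulting values.

*A weighted sampling inequality.* For $u\in[0,M']$, maximize $|F(\cdot)|/(1+|\cdot-u|)$ over $\mathbb R$. By symmetry there is a maximizer $u_*\in[0,M']$. It is a peak, and $|F(u)|\le|F(u_*)|/(1+|u-u_*|)$. Integration gives
$$\int_0^{M'}F^2\le C\sum_kF_k^2,$$
where $F_k$ is the largest value of $|F|$ at a peak in $[k-1,k]$, or zero if there is none.

Average the inequality defining $Z_k$ over the $\lceil\Gamma/2\rceil$ best groups. With $\gamma_{km}=(1+|M'x_m-k|)^{-2}$, we obtain
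$$\|p\|^2\le\frac CM\sum_m\Big(\sum_k\gamma_{km}Z_k^2\Big)p(x_m)^2,\qquad p\in\mathcal S.\tag{5}$$

*Bounding the aliasing error.* Fix a large constant $z_0$ and put $W_m=\sum_k\gamma_{km}Z_k^2\mathbf 1_{Z_k>z_0}$. The weights in (5) are at most $C+W_m$. The values of $T_\sigma f_b(\mathbf x)$ at the locations are $Sf_b(\mathbf x)$, where $S=GH_A$ is a symmetric contraction. By (2), (5) and ${\rm tr}\,\mathbf K_b\le2M\tau_E$,
$$\frac{\mathbb E[\|T_\sigma f_b(\mathbf x)\|^2\mid\mathbf x]}{\tau_E}\le C+\frac CM\sum_{m,m'}S_{mm'}^2W_mn_{m'} .$$
Let $s,s'>1$ be conjugate exponents. The rows and columns of $S$ have norm at most one. By Young's inequality, the double sum is therefore at most
$$\sum_m\big[(\Gamma W_m)^s+(n_m/\Gamma)^{s'}\big],$$
which does not depend on $\sigma$.

Put $\Theta_k=\Gamma^{-1}\sum_m\gamma_{km}$. Since $\sum_k\gamma_{km}\le C$, Jensen's and Young's inequalities give
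$$\frac1M\sum_m(\Gamma W_m)^s\le\frac C{M'}\sum_k\Big[(\Gamma Z_k^2)^{s^2}\mathbf 1_{Z_k>z_0}+\Theta_k^{s'}\Big].$$
The cell counts are binomial with mean at most $2\Gamma$, so $n_m/\Gamma$ and $\Theta_k$ have bounded moments of every order. Taking $r=2s^2$, we conclude that for every $r>2$
$$\frac{\rm Al}{\tau_E}\le V+\frac{C\,\Gamma^{r/2}}{M'}\sum_kZ_k^r\mathbf 1_{Z_k>z_0},\qquad \mathbb E[V]\le C.\tag{6}$$
By (1), $R\le1+{\rm Al}/\tau_E$.

*Theorem 2(a).* Choose $q>r>2$ such that Lemma 11(a) applies. The event $Z_k>z$ requires at least $\lfloor\Gamma/2\rfloor+1$ independent groups to exceed $z$. For $z\ge z_0$ and $z_0$ large,
$$\mathbb P[Z_k>z]\le2^\Gamma(Cz^{-q})^{\lfloor\Gamma/2\rfloor+1}\le C'2^{-\Gamma}z^{-q}.$$
Hence (6) has bounded mean, and (1) gives both claims.

*Theorem 3.* The case $E<M/20$ has just been covered, so assume $\Gamma=1$. Let $E\le\beta M$ with $\beta<B(q)$, and define
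$$\mathcal E=\{Z_k\le M^{1/q}e^{d_k/L}\text{ for all }k\}.$$
Lemma 11(a) with exponent $q/2$ gives $\mathbb P[\mathcal E^c]\le CM^{-1/2}$. For $0<r<q$, split according to whether $Z_k$ exceeds $e^{d_k/L}$. Lemma 11(b) gives
$$\sum_k\mathbb E[Z_k^r\mathbf 1_{\mathcal E}]\le\sum_k\Big(C+CM^{r/q}e^{-(q-r)d_k/L}\Big)\le CM.$$
If $\beta<B(2)$, take $q>r>2$. Then (6) proves part (a).

For $r<q\le2<r'$, we have $\sum Z_k^{r'}\le(\sum Z_k^r)^{r'/r}$. Thus (6) gives $R=O(M^{r'/r-1})$ in probability. Let $r'\downarrow2$, and let $r$ and $q$ increase to the exponent in part (b). This proves the upper bound there. ∎

### C. Proof of the lower bounds for $E\le M$

Fix $q>0$ and assume $B(q)<\beta\le E/M\le1$.

*A density and its potential.* On $[-1,1]$ put
$$\rho(x)=e^{-q\,{\rm arcsech}|x|}=\Big(\frac{|x|}{1+\sqrt{1-x^2}}\Big)^q .$$
The function $\log\frac2{1+\sqrt{1-x^2}}$ has nonnegative Taylor coefficients, so $\rho$ is a nonnegative combination of the powers $|x|^{q+2i}$. For $x,s>0$, the integral $\int_0^xx(x^2-a^2)^{-1/2}a^{s-1}da$ is a positive multiple of $x^s$. Hence there is $\theta\ge0$ on $(0,1)$ such that
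$$\rho(x)=\int_0^{\min(|x|,1)}\frac{|x|}{\sqrt{x^2-a^2}}\,\theta(a)\,da .$$
We use this formula to extend $\rho$ to $\mathbb R$. By Fubini's theorem,
$$\int_0^1\theta=\frac2\pi\int_0^1\frac{\rho(x)}{\sqrt{1-x^2}}\,dx=B(q).$$

Define $U(z)=\pi\int_0^1\Re\sqrt{a^2-z^2}\,\theta(a)\,da$, with the principal branch, and $U_0=U(0)>0$. The substitution $y=\sqrt{x^2-a^2}$ gives
$$U(z)-U_0=\int_0^\infty\log|1-z^2/x^2|\,\rho(x)\,dx,\qquad \Im z>0.\tag{7}$$
On the real line, $U$ is continuous, is at most $U_0$, and vanishes outside $(-1,1)$. In the upper half-plane, $U(z)-\pi B(q)\Im z$ is the Poisson integral of these boundary values.

Integrating over level sets gives $\int_{-1}^1(1-\rho)=\pi qB(q)$. Also $\int_a^1{\rm arcsech}(x)\,d\sqrt{x^2-a^2}=\frac\pi2(1-a)$, so $\int_{-1}^1\rho\log\rho=-q(\pi B(q)-U_0)$. Therefore
$$\int_{-1}^1(1-\rho+\rho\log\rho)=qU_0.\tag{8}$$

*Sparse windows.* Fix a small $\varepsilon>0$, and then $\eta\in(0,1)$ such that $U(x+i\eta)\le U(x)+\varepsilon$ for all real $x$. In the variable $u=Mx$ we consider two kinds of windows:

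- for $j=1$, an interval $[u_*-\ell,u_*+\ell]\subset[0,M]$;
- for $j=2$, the interval $[M-\ell,M]$, with $u_*=M$.

Take $\ell$ large and such that $N=\frac\ell j\int_{-1}^1\rho$ is an integer. Let $Y$ consist of the numbers $(u_m-u_*)/\ell$ for $u_m$ in the window, together with their negatives if $j=2$. Call the window *sparse* if it contains exactly $N$ locations, every $x\in Y$ satisfies $|x|\le1-\frac1{10\ell}$, and
$$\Big|\sum_Y\psi-\ell\int_{-1}^1\psi\rho\Big|\le\varepsilon\ell$$
for $\psi=\log\rho$, for $\psi=\log|x|$, and for all $\psi=\log|1-x/z|$ with $\Im z\ge\eta$.

Suppose that $N$ points are drawn independently in the window with density $\rho((u-u_*)/\ell)/N$. The last family of test functions is bounded and uniformly Lipschitz, so the displayed conditions hold with probability tending to one. The condition on $|x|$ fails with probability at most $1/5$. Hence the sparse $N$-tuples have Lebesgue measure
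$$\mathcal V\ge\tfrac12N^N\exp\Big(-\frac\ell j\int_{-1}^1\rho\log\rho-\varepsilon\ell\Big).$$
By Stirling's formula and (8), if $\ell$ is large and $\ell/M$ is small, a given window is sparse with probability
$$P_j=\binom MNM^{-N}\Big(1-\frac{2\ell}{jM}\Big)^{M-N}\mathcal V\ge e^{-\ell(qU_0/j+2\varepsilon)}.\tag{9}$$

*The error caused by a sparse window.* Define $\zeta_k>1$ by $\ell\int_1^{\zeta_k}\rho=k$, and put
$$\Psi(z)=\prod_{x\in Y}(1-z/x)\prod_{k\ge1}(1-z^2/\zeta_k^2).$$
Let $\Im z\ge\eta$. Write $\log|1-z/x|=\log|z|-\log|x|+\log|1-x/z|$. Since $|Y|=\ell\int_{-1}^1\rho$, the logarithm of the modulus of the first product is within $2\varepsilon\ell$ of $\ell\int_0^1\log|1-z^2/x^2|\rho$.

For the second product, the counting function of the $\zeta_k$ is within one of $\ell\int_1^x\rho$. The corresponding error is thus at most the total variation of $\log|1-z^2/x^2|$ on $[1,\infty)$. This variation is at most $C_\eta\log(2+|z|)$. Indeed, $|1-z^2/x^2|^2$ is a quadratic in $x^{-2}$, and $\eta/|z|\le|1\pm z/x|\le1+|z|$. By (7),
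$$|\Psi(z)|\le(2+|z|)^{C_\eta}e^{\ell(U(z)-U_0+2\varepsilon)},\qquad \Im z\ge\eta.$$
The factors of $\Psi$ have real zeros, so $|\Psi(x+iy)|$ increases with $|y|$. This extends the bound at height $\eta$ to the strip $|y|\le\eta$.

For a large fixed integer $D$, let
$$F(u)=\Psi(u/\ell)\,{\rm sinc}^D\Big(\frac{(\beta-B(q))u}{2D}\Big),\qquad t=\ell(U_0-4\varepsilon).$$
For large $\ell$ we have $U(x)\le\varepsilon$ when $|x|\ge1-2/\ell$. The preceding bounds and Cauchy's estimate then give
$$|F(u)|+|F'(u)|\le Ce^{-t}u^{-2}\quad\text{for real }|u|\ge\ell-1.$$
Moreover, $F(0)=1$ and $F$ has exponential type less than $\pi\beta$. By the Paley–Wiener theorem, $p=\mathcal F[F(M\cdot-u_*)]$ belongs to $\mathcal S$.

Let $\chi$ vanish for $|u|\le\ell-\frac1{10}$, equal one for $|u|\ge\ell$, and be linear in between. Set $h=\mathcal F[(\chi F)(M\cdot-u_*)]$. Then
$$\|h\|_{\mathcal H}^2\le CMe^{-2t},\qquad \|h\|^2\le Ce^{-2t}/M,\qquad \sup|h|\le Ce^{-t}.$$
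On $[0,1]$ we have $p-h=j\,((1-\chi)F)(Mx-u_*)$, where for $j=2$ we use that $F$ is even. This function vanishes at every input location, so $T_0h(\mathbf x)=p$. It equals $j$ at $u_*/M$, so $\|p\|^2\ge p(u_*/M)^2/(2E)\ge c/M$. By (1), a sparse window forces
$${\rm Err}_0\ge cM^{-2}e^{2\ell(U_0-4\varepsilon)}.\tag{10}$$

*Theorem 2(b) for $E\le M$.* Choose $q<4$ with $B(q)<\beta$. Take $j=2$ and $\ell=\varepsilon'M+O(1)$, with $\varepsilon'$ small. By (9) and (10),
$$\mathbb E[{\rm Err}_0]\ge cM^{-2}\exp\big(\ell[(2-q/2)U_0-10\varepsilon]\big).$$
For small $\varepsilon$ this is exponential in $M$, and Fatou's lemma gives the claim.

*Theorem 3(b), and Theorem 4(a) for $E\le M$.* Take $j=1$ and $\ell=(1-\varepsilon)\log M/(qU_0+2\varepsilon)+O(1)$. There are $\lfloor M/(2\ell)\rfloor$ disjoint windows, each sparse with probability $P_1\ge cM^{\varepsilon-1}$. Two given windows are both sparse with probability
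$$\frac{M!}{(M-2N)!\,N!^2}M^{-2N}\Big(1-\frac{4\ell}M\Big)^{M-2N}\mathcal V^2=P_1^2\big(1+O(\ell^2/M)\big).$$
By Chebyshev's inequality, some window is sparse with high probability. Then (10) gives
$${\rm Err}_0\ge M^{2/q-2-O(\varepsilon)}.\tag{11}$$
This holds for every $q$ with $B(q)<\beta$. Together with (3), it proves both claims. ∎

### D. Proof of Theorem 4(b)

The estimates (12)–(15) below need only $E\ge M^{21/20}$. Let $L$ be a large constant. Call a gap *short* if its length is less than $L/E$, and *long* otherwise. A *cluster* is a maximal set of locations joined by short gaps; single points are allowed.

Any $i\le M$ specified gap lengths have joint density at most $M^i$. With high probability, therefore, every cluster has at most $J=21$ points and the first and last gaps are long. Also, with high probability, no gap exceeds $2\log M/M$. We work on this event.

For a cluster $\mathcal C=\{t_0<\dots<t_k\}$, define the normalized divided differences
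$$d_{\mathcal C,i}(h)=E^{1/2-i}\,h[t_0,\dots,t_i],\qquad 0\le i\le k.$$
They form a vector $d(h)\in\mathbb R^M$, which is an invertible linear function of $h(\mathbf x)$.

**Lemma 12.** If $L$ is large enough, every $d\in\mathbb R^M$ equals $d(p)$ for some $p\in\mathcal S$ with $\|p\|_{\mathcal H}\le C|d|$.

*Proof.* Replace $p$ by $E^{1/2}p(s/E)$. This preserves the $L^2$ norm of the derivative and turns $d(p)$ into ordinary divided differences at the nodes $s_i=Et_i$. Fix a Schwartz function $\psi_0\ge0$ with $\psi_0(0)=1$ and spectrum in $[-\pi,\pi]$.

For each cluster let $\psi=\sum_i\psi_0(\cdot-s_i)$, and let $Q_0$ be the Newton polynomial with coefficients $d_{\mathcal C}$. Let $Q$ be the polynomial interpolating $Q_0/\psi$ at the nodes. Since $\psi\ge1$ at the nodes, $1/\psi$ agrees there with a smooth function whose first $J$ derivatives are bounded in terms of $J$. By the Leibniz rule, the Newton coefficients of $Q$ are at most $C_J|d_{\mathcal C}|$.

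Thus $Q\psi$ has the required divided differences on its own cluster. It and its first $J$ derivatives are bounded by
$$C_JL^J|d_{\mathcal C}|\,(1+{\rm dist}(s,E\mathcal C))^{-J-2}.$$
Sum these functions, return to the variable $x$, and apply $\mathcal F$. In the variable $s$, the clusters and their mirror images are at mutual distance at least $L$. By the Schur test, the resulting linear map $d\mapsto p$ satisfies
$$|d(p)-d|\le C_JL^{-2}|d|,\qquad \|p\|_{\mathcal H}\le C_{J,L}|d|.$$
Choose $L$ with $C_JL^{-2}\le\frac12$ and invert the map $d\mapsto d(p)$. ∎

*Structure of the estimate.* Let $p=T_\sigma h(\mathbf x)$ with $\sigma\ge0$. By the representer theorem, $p=\sum_m\theta_mK_a(\cdot,x_m)$ for some coefficients $\theta_m$. Define $\alpha\in\mathbb R^M$ by $\sum_m\theta_mg(x_m)=\alpha\cdot d(g)$ for all $g$. Then $\langle p,g\rangle_{\mathcal H}=\alpha\cdot d(g)$ for $g\in\mathcal S$. Apply Lemma 12 with $d=\alpha$, and then compare $p$ with the interpolant it provides for $d=d(h)$. This gives
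$$|\alpha|\le C\|p\|_{\mathcal H}\le C'|d(h)|.\tag{12}$$

Write $p=v-w$, where
$$v=\sum_m\theta_mK(\cdot,x_m),\qquad w(x)=\alpha\cdot d(K_b(x,\cdot)).$$
The function $v$ is affine on each gap, vanishes at $0$, and is constant on the last gap.

We have $K_b(x,x')=\kappa(x-x')-\kappa(x+x')$, where $\kappa(u)=\sum_{e>E}\lambda_e\cos\omega_eu$. The complete series equals $(1-|u|)/2$ on $[-2,2]$. Hence $\kappa''(u)=\sum_{e\le E}\cos\omega_eu$ off $2\mathbb Z$. Summation by parts gives
$$|\kappa^{(i)}(u)|\le\frac{C_iE^{i-1}}{1+E\,{\rm dist}(u,2\mathbb Z)},\qquad i\ge0,\quad u\notin2\mathbb Z.\tag{13}$$
If $x$ lies in a closed long gap, $K_b(x,\cdot)$ is smooth on the convex hull of every cluster. Therefore
$$|w(x)|\le CE^{-1/2}\sum_{\mathcal C}\frac{|\alpha_{\mathcal C}|}{1+E\,{\rm dist}(x,\mathcal C)}.\tag{14}$$
By the Schur test, $\sum_{I\text{ long}}\max_Iw^2\le CE^{-1}|\alpha|^2\log^2M$.

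On a long gap $I$, the function $|p|$ is at most $2\max_I|w|$ plus its largest value at an adjacent location. On a short gap $I$ with endpoint $x_m$, we have $p^2\le2p(x_m)^2+2(L/E)\int_Ip'^2$. Since $|p(\mathbf x)|\le|h(\mathbf x)|$, summing over the gaps and using (12) yields
$$\|T_\sigma h(\mathbf x)\|^2\le\frac{C\log^3M}M\Big(|h(\mathbf x)|^2+\frac{|d(h)|^2}E\Big).\tag{15}$$

*Divided differences of $f_b$.* Apply (15) to $h=f_b$ and take expectations given $\mathbf x$. The first term in parentheses and the divided differences of order zero contribute at most $CM/E$.

For $i\ge1$, let $\delta_l=E(t_l-t_{l-1})$. An increment of $f_b$ has variance at most the length of its interval. The recursion for divided differences thus expresses $d_{\mathcal C,i}(f_b)$ as a sum of $2^{i-1}$ terms, each with variance at most $\ell_1/(\ell_1\cdots\ell_i)^2$. Here $\ell_1\le\dots\le\ell_i$ are the scaled lengths of nested intervals, each obtained by adding one gap. Since $\ell_1\le(\prod\ell_l)^{1/i}$ and $\prod\ell_l\ge\prod\delta_l$,
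$$\mathbb E[d_{\mathcal C,i}(f_b)^2\mid\mathbf x]\le C(\delta_1\cdots\delta_i)^{-(2-1/i)}.$$

Let $\Sigma_i$ be the sum of $(\delta_1\cdots\delta_i)^{-(1-\varepsilon)}$ over all runs of $i$ consecutive short gaps. The density bound gives $\mathbb E[\Sigma_i]\le CM(M/E)^i$. The variances of order $i$ sum to at most $C\Sigma_i^{(2-1/i)/(1-\varepsilon)}$.

Write $E=M^{1+a}$ with $a\ge\frac18+\varepsilon_0$. Because $1/i+i/4\ge1$,
$$(1-ai)(2-1/i)-(1+a)=1-\frac1i-2ai\le-2\varepsilon_0 .$$
For small $\varepsilon$, Markov's inequality and (15) now give $M\cdot{\rm Al}\to0$ in probability. Since $M\tau_E\to0$ and ${\rm Err}_{\rm MAP}\ge c/M$, the result follows from (1). ∎

### E. Proof of the lower bounds for $E\ge M$

Suppose that three consecutive locations $t_0<t_1<t_2$ are separated by gaps with lengths in $[\delta,2\delta]$. Let $h$ be the piecewise linear function supported on $[t_0,t_2]$ with $h(t_1)=1$, and let $p=T_0h(\mathbf x)$. Then
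$$\|h\|_{\mathcal H}^2\le2/\delta,\qquad \|h\|^2\le4\delta,\qquad |h[t_0,t_1,t_2]|\asymp\delta^{-2}.$$
Since $p$ interpolates $h$, we have $c\delta^{-2}\le\sup|p''|\le CE^{5/2}\|p\|$. If $E\delta$ is small, (1) gives
$${\rm Err}_0\ge c\,\delta^{-3}E^{-5}.\tag{16}$$
For fixed $E\ge M\ge3$ and small $\delta$, such a triple exists with probability at least $c_M\delta^2$. Letting $\delta\to0$ shows that $\mathbb E[{\rm Err}_0]=\infty$. By Fatou's lemma, this completes the proof of Theorem 2(b).

Now let $\delta=M^{-3/2+\varepsilon}$ with $\varepsilon$ small. With high probability there is such a triple flanked by two interior gaps $I_-,I_+$ of length at least $1/M$. To see this, represent the gaps as normalized independent exponential variables. There are about $M/4$ disjoint blocks of four gaps, and each has the required pattern with probability of order $(M\delta)^2=M^{-1+2\varepsilon}$.

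If $E\le M^{21/20}$, then (16) and (3) give $R\ge M^{1/4-4\varepsilon}$. It remains to treat $M^{21/20}\le E\le M^{9/8-\varepsilon_0}$, where the estimates of Appendix D apply.

In this range $E\delta\to0$ and the triple is a cluster $\mathcal C$. Write $\alpha_i=\alpha_{\mathcal C,i}$, and put
$$A=|d_{\mathcal C,2}(h)|\asymp E^{-3/2}\delta^{-2}.$$
The only other nonzero entry of $d(h)$ is $d_{\mathcal C,1}(h)=o(A)$. By (12) and (14), we have $|\alpha|+\|p\|_{\mathcal H}\le CA$, and $|w|\le CAE^{-1/2}$ on long gaps.

At the endpoints of $I_\pm$ we have $p=0$, so $v=w$ there. The slopes of $v$ on $I_\pm$ are therefore at most $CMAE^{-1/2}$ in modulus. Their difference has modulus $|\sum_{x_m\in\mathcal C}\theta_m|=E^{1/2}|\alpha_0|$. Hence $\alpha_0=O(AM/E)=o(A)$.

We now evaluate $w$ and $w''$ at $t_0$ and $t_2$, approaching from outside the cluster. The other clusters and the mirror images are at distance at least $1/M$. By (13) and Cauchy–Schwarz, they contribute $o(AE^{-1/2})$ to $w$ and $o(AE^{3/2})$ to $w''$. For the cluster itself, use $E\delta\to0$ together with
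$$\kappa'(0\pm)=\mp\tfrac12,\qquad \kappa''(0\pm)=E,\qquad \kappa'''(0\pm)=0.$$
This gives
$$w(t_0)+w(t_2)=E^{-1/2}\big(\alpha_2+o(A)\big),\qquad |w''(t_2+)|\le E^{3/2}\big(C|\alpha_2|+o(A)\big).$$

On the other hand, $|p''|=2AE^{3/2}$ at some point of $[t_0,t_2]$, and $\sup|p'''|\le CE^{5/2}\|p\|_{\mathcal H}$. Thus
$$|w''(t_2+)|=|p''(t_2)|=(2+o(1))AE^{3/2}.$$
It follows that $|\alpha_2|\ge cA$. Consequently $|v|\ge cAE^{-1/2}$ at one of $t_0,t_2$.

Let $I$ be the long gap adjoining that point. Since $v$ is affine on $I$, and by (14),
$$\int_Iv^2\ge\frac{cA^2}{EM},\qquad \int_Iw^2\le\frac{CA^2\log M}{E^2}=o\Big(\frac{A^2}{EM}\Big).$$
The function $h$ vanishes on $I$, so (1) gives
$${\rm Err}_0\ge\frac{c\,\delta A^2}{EM}\ge\frac{c'M^{7/2-3\varepsilon}}{E^4}.$$
By (3), $R\ge cM^{4(\varepsilon_0-\varepsilon)}$ with high probability. Choosing $\varepsilon<\varepsilon_0$ completes the proof of Theorem 4(a). ∎
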